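# A SHORT PROOF OF THE SDP FORMULATION OF MINIMAX MSE ESTIMATION UNDER BLOCK CIRCULANT UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear estimation in a complex model whose matrix is block circulant (BC) and is subject to a BC perturbation with norm-bounded blocks. The unknown vector obeys a weighted norm bound, and the weighting and noise covariance matrices are positive definite and BC. Beck, Eldar, and Ben-Tal showed that the linear estimator with the smallest worst-case mean-squared error (MSE) is unique, is BC, and is given by a semidefinite program (SDP). We give a short, self-contained proof of this theorem and correct a normalization factor in its printed statement. The proof needs no symmetrization, eigenvalue formula, or separation theorem: the multipliers of the SDP come from the parallelogram law. For Euclidean weighting, white noise, nonzero uncertainty, and a nominal matrix of full column rank, the same method gives the reduction to a convex program in $N+1$ variables, where $N$ is the number of blocks.

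**Key words.** minimax estimation, block circulant matrices, semidefinite programming, Hermitian forms

**AMS subject classifications.** 90C22, 15A63, 65F30

## 1. Introduction

Suppose that a vector $x$ is to be recovered from an observation $y=(A+\Delta)x+\Delta y$. Here $A$ is known, $\Delta$ is an unknown error in the model, and $\Delta y$ is zero-mean noise with covariance $C$. Total least squares [8] and robust least squares [7] judge a candidate by its fit to the data. Eldar, Ben-Tal, and Nemirovski [6] instead judge a linear estimator $\hat x=Gy$ by the worst-case value of its *mean-squared error* (MSE),

$$\mathbb E\|\hat x-x\|^2=\operatorname{Tr}(GCG^*)+\|x-G(A+\Delta)x\|^2 .$$

Beck, Eldar, and Ben-Tal [2] applied this criterion to *block circulant* (BC) systems. Write $\mathcal C(M_0,\dots,M_{N-1})$ for the BC matrix whose $(p,q)$ block is $M_{(q-p)\bmod N}$. We work throughout in their setting. The matrix $A$ is BC with blocks in $\mathbb C^{n\times m}$, and the perturbation ranges over

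$$\mathcal U=\{\mathcal C(\Delta_0,\dots,\Delta_{N-1}):\ \Delta_k\in\mathbb C^{n\times m},\ \|\Delta_k\|\le\rho_k\},$$

where $\rho_k\ge0$. The vector $x\in\mathbb C^{mN}$ satisfies $x^*Tx\le L^2$ with $L>0$. The matrices $T$ and $C$ are positive definite and BC, with blocks of order $m$ and $n$, respectively. The *minimax MSE problem* is to minimize, over all $G\in\mathbb C^{mN\times nN}$, the worst-case MSE

$$\Gamma(G)=\operatorname{Tr}(GCG^*)+L^2\beta(G),\qquad \beta(G)=\max_{x^*Tx=1,\ \Delta\in\mathcal U}\|x-G(A+\Delta)x\|^2. \tag{1.1}$$

The main theorem of [2] (Theorem 3.2, which incorporates Theorem 3.1) states that the minimizer is unique and BC, and that its Fourier components solve an explicit semidefinite program (SDP). The printed objective has $NL^2$ where problem (1.1) requires $L^2$; see Remark 3.1 below.

The proof in [2], the only published one we know, has three stages. First, the estimator is shown to be BC by averaging over cyclic permutations. Next, the bias is expressed through the eigenvalues of a Hermitian BC matrix, using a result from [1]. Finally, the perturbation is eliminated by a robust linear matrix inequality (LMI) lemma, whose proof is omitted with a reference to [6]. That lemma is a version of Petersen's lemma [12] and is usually derived from the S-lemma. The standard proofs of the S-lemma in turn use convex separation, rank-one decompositions, or continuity of eigenvalues [10, 13].

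We compare the estimation problem with the SDP directly. A feasible point of the SDP gives a BC estimator that costs no more. Conversely, an *arbitrary* estimator, tested on one frequency at a time, gives a feasible point that costs no more. The BC structure is then a consequence rather than a prerequisite, so the first two stages disappear. The third is replaced by completing a square and applying the parallelogram law once.

The individual tools are classical. Lemma 2.1 is a special case of a theorem of Krein and Šmul'jan [11] (see also [9]), and the choice of phase in its proof comes from the theory of indefinite inner products [4]. Treating the output of a perturbation as a free vector, and using rank-one perturbations as worst cases, are standard in robust control [5]. Discarding off-diagonal blocks is known as pinching [3]. Our contribution is to arrange these tools into a short proof, which does not rely on any of the cited results.

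Section 2 prepares the Fourier basis and the lemma. Section 3 proves the main theorem. Section 4, which is not needed for that proof, applies the same method to the $(N+1)$-variable program of [2, Theorem 4.2].

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. We write $M^*$ for the conjugate transpose, $M\succeq0$ for positive semidefiniteness, and $\operatorname{vec}(M)$ for the stacked columns of $M$. Block and frequency indices run from $0$ to $N-1$. We put $\omega=e^{-2\pi i/N}$ and $\rho=\sum_k\rho_k$.

## 2. BC matrices and Hermitian forms

The *Fourier components* of $M=\mathcal C(M_0,\dots,M_{N-1})$ are $F_j(M)=\sum_k\omega^{kj}M_k$. Define the block columns

$$W_j=N^{-1/2}\begin{pmatrix}I&\omega^jI&\cdots&\omega^{(N-1)j}I\end{pmatrix}^T,$$

where $I$ has order $m$ or $n$ as the context requires. The matrix $(W_0\ \cdots\ W_{N-1})$ is unitary. The $p$th block of $MW_j$ is $N^{-1/2}\sum_q\omega^{qj}M_{q-p}=N^{-1/2}\omega^{pj}F_j(M)$, so

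$$MW_j=W_jF_j(M),\qquad M=\sum_jW_jF_j(M)W_j^*. \tag{2.1}$$

In particular, $F_j(C)=W_j^*CW_j$ and $F_j(T)=W_j^*TW_j$ are positive definite. Conversely, for any $E_0,\dots,E_{N-1}\in\mathbb C^{m\times n}$, reading off the blocks gives

$$\sum_jW_jE_jW_j^*=\mathcal C(G_0,\dots,G_{N-1}),\qquad G_k=\frac1N\sum_j\omega^{-kj}E_j. \tag{2.2}$$

Applying (2.1) to $C$, we obtain for every $G$, whether BC or not,

$$\operatorname{Tr}(GCG^*)=\sum_j\|GW_jF_j(C)^{1/2}\|^2=\sum_{j,k}\|W_k^*GW_jF_j(C)^{1/2}\|^2. \tag{2.3}$$

The following lemma will supply the multipliers.

**LEMMA 2.1.** *Let $P(z)=z^*Hz$, where $H$ is Hermitian and $z=(v,u)\in\mathbb C^m\times\mathbb C^n$. If $P(v,u)\ge0$ whenever $\|v\|=\|u\|=1$, then there is a real $\lambda$ such that*

$$P(v,u)\ge\lambda(\|v\|^2-\|u\|^2)\quad\text{for all }v,u.$$

*Proof.* Put $Q(z)=\|v\|^2-\|u\|^2=z^*Jz$, where $J=\operatorname{diag}(I,-I)$. By scaling, $P\ge0$ wherever $Q=0$. Let $Q(z)=1$ and $Q(z')=-1$. Multiplying $z'$ by a scalar of modulus one changes neither $P(z')$ nor $Q(z')$, so we may assume that $\operatorname{Re}(z^*Jz')=0$. Then $Q(z\pm z')=0$, and hence

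$$2P(z)+2P(z')=P(z+z')+P(z-z')\ge0 .$$

Therefore $\lambda=\inf\{P(z):Q(z)=1\}$ is finite, and $P(z')\ge-\lambda$ whenever $Q(z')=-1$. Thus $P\ge\lambda Q$ wherever $Q\in\{1,0,-1\}$, and by scaling everywhere. ∎

## 3. The minimax MSE estimator for a general weighting

In section 3.1 we state the SDP and rewrite its constraints as scalar inequalities. In section 3.2 we compare it with (1.1).

### 3.1. The SDP and its constraints

The variables are $\tau,\lambda_j,t_j\in\mathbb R$ and $E_j\in\mathbb C^{m\times n}$. With $e_j=\operatorname{vec}(E_jF_j(C)^{1/2})$ and $S_j=F_j(T)^{-1/2}$, the program is

$$\min\ \Big\{L^2\tau+\sum_jt_j\Big\} \tag{3.1}$$

subject to, for every $j$,

$$\begin{pmatrix}t_j&e_j^*\\ e_j&I\end{pmatrix}\succeq0,\qquad
\begin{pmatrix}\tau I-\lambda_jF_j(T)^{-1}&S_j(I-E_jF_j(A))^*&0\\ (I-E_jF_j(A))S_j&I&-\rho E_j\\ 0&-\rho E_j^*&\lambda_jI\end{pmatrix}\succeq0. \tag{3.2}$$

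The quadratic form of the first matrix at $(a,w)$ is $(t_j-\|e_j\|^2)|a|^2+\|w+ae_j\|^2$. The first LMI therefore says that $t_j\ge\|e_j\|^2$. For the second, put

$$b_j(v,u)=v-E_j\big(F_j(A)v+\rho u\big).$$

The quadratic form of the second matrix at $(S_j^{-1}v,w,u)$ is

$$\tau\,v^*F_j(T)v-\lambda_j(\|v\|^2-\|u\|^2)-\|b_j(v,u)\|^2+\|w+b_j(v,u)\|^2 .$$

Minimizing over $w$ shows that the second LMI is equivalent to

$$\tau\,v^*F_j(T)v-\|b_j(v,u)\|^2\ \ge\ \lambda_j(\|v\|^2-\|u\|^2)\quad\text{for all }v\in\mathbb C^m,\ u\in\mathbb C^n. \tag{3.3}$$

Taking $v=0$ shows that (3.3) forces $\lambda_j\ge0$.

### 3.2. Comparison with the estimation problem

**(a) From a feasible point to an estimator.** Given a feasible point, let $G$ be the BC matrix (2.2). Take any $\Delta\in\mathcal U$ and any $x$, and write $x=\sum_jW_jv_j$. By the triangle inequality, $\|F_j(\Delta)v_j\|\le\rho\|v_j\|$. We can therefore write $F_j(\Delta)v_j=\rho u_j$ with $\|u_j\|\le\|v_j\|$. Now (2.1), (3.3), and $\lambda_j\ge0$ give

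$$\|x-G(A+\Delta)x\|^2=\sum_j\|b_j(v_j,u_j)\|^2\le\tau\sum_jv_j^*F_j(T)v_j=\tau\,x^*Tx .$$

Thus $\beta(G)\le\tau$. By (2.3), $\operatorname{Tr}(GCG^*)=\sum_j\|e_j\|^2\le\sum_jt_j$. Hence

$$\Gamma(G)\le L^2\tau+\sum_jt_j. \tag{3.4}$$

**(b) From an estimator to a feasible point.** Given an arbitrary $G$, set

$$E_j=W_j^*GW_j,\qquad t_j=\|e_j\|^2,\qquad\tau=\beta(G).$$

Fix $j$ and unit vectors $v\in\mathbb C^m$, $u\in\mathbb C^n$. We test $G$ on the vector and perturbation given by

$$x=W_jv,\qquad\Delta_k=\rho_k\,\omega^{-kj}\,uv^*.$$

Then $\Delta\in\mathcal U$ and $F_j(\Delta)v=\rho u$. By (2.1), $W_j^*(x-G(A+\Delta)x)=b_j(v,u)$. Since $W_j^*$ does not increase norms,

$$\|b_j(v,u)\|^2\le\|x-G(A+\Delta)x\|^2\le\tau\,x^*Tx=\tau\,v^*F_j(T)v .$$

Lemma 2.1 therefore applies to the left-hand side of (3.3) and yields a $\lambda_j$ for which (3.3) holds. Doing this for each $j$ produces a feasible point. The sum $\sum_jt_j$ consists of the terms with $k=j$ in (2.3), so

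$$L^2\tau+\sum_jt_j\le\Gamma(G). \tag{3.5}$$

The two comparisons give the main result.

**THEOREM 3.1** (Beck, Eldar, and Ben-Tal [2]). *Let $A$ be BC, let $C$ and $T$ be positive definite and BC, and let $L$ and $\mathcal U$ be as in section 1. Then $\Gamma$ has a unique minimizer over $\mathbb C^{mN\times nN}$, and this minimizer is BC. The SDP (3.1)–(3.2) attains its optimal value, which equals $\min\Gamma$. For every optimal solution of the SDP, the minimizer is*

$$G=\mathcal C(G_0,\dots,G_{N-1}),\qquad G_k=\frac1N\sum_j\omega^{-kj}E_j .$$

*Proof.* The function $\operatorname{Tr}(GCG^*)$ is a positive definite quadratic form in $G$. The function $\beta$ is finite and nonnegative, and it is convex as a maximum of convex functions. Hence $\Gamma$ is continuous, coercive, and strictly convex, and it has a unique minimizer $G^\circ$.

By (3.4), every feasible point has value at least $\Gamma(G^\circ)$. By (3.5) applied to $G^\circ$, this value is attained. For any optimal solution, (3.4) shows that the BC matrix (2.2) minimizes $\Gamma$, so it equals $G^\circ$. ∎

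*Remark* 3.1. The objective printed in [2, Theorem 3.2] is $NL^2\tau+\sum_jt_j$, the factor $N$ having entered in equation (3.4) of that paper. That objective corresponds to the bound $x^*Tx\le NL^2$, a case covered by Theorem 3.1 with $\sqrt N L$ in place of $L$.

For the bound $x^*Tx\le L^2$ the factor must be removed. Take $m=n=1$, $A=C=T=I$, and $\rho=0$. Then (3.3) says that $\lambda_j\ge0$ and $|1-E_j|^2+\lambda_j\le\tau$, so the printed objective yields $G=\frac{L^2}{L^2+1}I$. However, $\Gamma(gI)=Ng^2+L^2(1-g)^2$ for real $g$, and this is minimized only at $g=\frac{L^2}{L^2+N}$. The latter value agrees with [2, Theorem 4.1].

## 4. The minimax MSE estimator for $T=I$ and $C=\sigma^2I$

We now test on singular vectors in the way that we tested on frequencies in section 3. This eliminates the matrices $E_j$ from the SDP.

**THEOREM 4.1** (cf. [2, Theorem 4.2]). *In the setting of Theorem 3.1, let $T=I$, $C=\sigma^2I$, and $\rho>0$. Suppose that each $F_j(A)$ has rank $m$, with singular value decomposition $F_j(A)=\sum_{k=1}^ms_{j,k}\,\ell_{j,k}r_{j,k}^*$. Define*

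$$d_{j,k}=\lambda_js_{j,k}^2+(\tau-\lambda_j)\rho^2,\qquad
f_{j,k}=\frac{\lambda_js_{j,k}-\sqrt{\lambda_j(\tau-\lambda_j)(d_{j,k}-\rho^2)}}{d_{j,k}} .$$

*Then*

$$\min_{\tau,\lambda_0,\dots,\lambda_{N-1}}\Big\{L^2\tau+\sigma^2\sum_j\sum_{k=1}^mf_{j,k}^2\ :\ 0\le\lambda_j\le\tau\le1,\ \ d_{j,k}\ge\rho^2\ \text{ for all }j,k\Big\} \tag{4.1}$$

*is a solvable convex program. At any of its solutions, the minimizer of $\Gamma$ is given by (2.2) with $E_j=\sum_{k=1}^mf_{j,k}\,r_{j,k}\ell_{j,k}^*$.*

*Proof.* Since $\Gamma(0)=L^2$, every optimal solution of the SDP has $\tau\le1$, and we add this constraint. After eliminating $t_j$, the objective is $L^2\tau+\sigma^2\sum_j\|E_j\|^2$. We fix $\tau$ and $\lambda_j$ and minimize over $E_j$. Dropping the index $j$ from the variables and singular vectors, and putting $\mu=\tau-\lambda$, we can write (3.3) as

$$\|b(v,u)\|^2\le\mu\|v\|^2+\lambda\|u\|^2\quad\text{for all }v,u. \tag{4.2}$$

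This requires $\lambda,\mu\ge0$, which we now assume.

Take $v=\xi r_k$ and $u=\eta\ell_k$, and keep only the component of $b(v,u)$ along $r_k$. We find that $z_k=r_k^*E\ell_k$ satisfies

$$\mu|\xi|^2+\lambda|\eta|^2-|\xi-z_k(s_k\xi+\rho\eta)|^2\ge0\quad\text{for all }\xi,\eta\in\mathbb C. \tag{4.3}$$

Conversely, if $z_1,\dots,z_m$ satisfy (4.3), then $\sum_kz_kr_k\ell_k^*$ satisfies (4.2). To see this, add the inequalities with $\xi=r_k^*v$ and $\eta=\ell_k^*u$. Moreover, $\|E\|^2\ge\sum_k|z_k|^2$, with equality only for $E=\sum_kz_kr_k\ell_k^*$. It remains to find the solution $z_k$ of (4.3) of least modulus.

Drop the index $k$ as well. At $(\xi,\eta)=(\rho,-s)$, inequality (4.3) reads $d\ge\rho^2$, so this condition is necessary. Assume it, so that $d>0$, and make the invertible substitution

$$(\xi,\eta)=a\,(\rho,-s)+\frac cd\,(\lambda s,\mu\rho),\qquad a,c\in\mathbb C.$$

With $\delta=z-\lambda s/d$, the form in (4.3) becomes

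$$d|a|^2+\frac{\lambda\mu}{d}|c|^2-|\rho a-\delta c|^2 .$$

Its diagonal entries are $d-\rho^2\ge0$ and $\lambda\mu/d-|\delta|^2$, and its determinant is $\lambda\mu(d-\rho^2)/d-d|\delta|^2$. If the determinant is nonnegative, then so is the second diagonal entry. Hence (4.3) describes the disk

$$|dz-\lambda s|^2\le\lambda\mu(d-\rho^2).$$

Since $(\lambda s)^2-\lambda\mu(d-\rho^2)=\lambda d(1-\mu)\ge0$, the origin is not interior to this disk. The unique point of least modulus is therefore the leftmost point, $z=f$.

Thus (4.1) is obtained from a convex problem by minimizing over some of its variables, so it is convex. The minimizing $E_j$ are those stated, and Theorem 3.1 completes the proof. ∎

*Remark* 4.1. Apart from the factor $N$, Theorem 4.1 differs from the statement in [2] in two ways. First, we make the assumption $\rho>0$ explicit, since otherwise $f_{j,k}$ is undefined at $\lambda_j=0$. Second, we include the bound $\tau\le1$. This bound does not change the set of solutions, because the point $\tau=1$, $\lambda_j=0$ has value $L^2$ and every point with $\tau>1$ has a larger value. Without it, however, the objective is not convex. Indeed, if all $\lambda_j$ equal some $\lambda>0$, then $\sum f_{j,k}^2$ vanishes at $\tau=1+\lambda$ and is positive and bounded for $\tau>1+\lambda$.
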